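# Forward splittings of Wasserstein–Fisher–Rao gradient flows have optimal order four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers based on the Wasserstein–Fisher–Rao (WFR) gradient flow alternate Wasserstein (W) and Fisher–Rao (FR) steps. We ask how closely $n$ such alternations, of arbitrary nonnegative lengths, can reproduce the exact flow. The usual alternation has error of order $n^{-1}$, and the classical barrier for splittings with positive steps suggests that $n^{-2}$ is the limit. We prove that the optimal worst-case error is $n^{-4+o(1)}$ for every target in a broad smooth class, log-concave or not. An explicit schedule, independent of the target and of the initial law, achieves error $Ce^{-T}n^{-4}$ at every horizon $T$. No schedule improves the exponent, even if it is tuned to the target. For Gaussian targets and Gaussian initial laws, finitely many alternations reproduce the flow exactly, and we find the least number that suffices.

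## 1 Introduction

Many algorithms for sampling from a density $\pi\propto e^{-V}$ on $\mathbb R^d$ are discretisations of a gradient flow of the Kullback–Leibler (KL) divergence. The Wasserstein geometry gives Langevin diffusion, and the Fisher–Rao geometry gives birth–death dynamics. The WFR flow runs both at once [LLN19]. In practice the two mechanisms are applied in turn [GM17, LLN19, CP25a].

Crucinio and Pathiraja [CP25b] study the two Lie–Trotter splittings of this flow, with each subflow solved exactly. They identify the first-order splitting bias and show that it can speed up convergence to $\pi$. Their work treats the arrangement of the steps as something to be designed, which suggests a complementary question: *how much of the bias is unavoidable?* Given $n$ W steps of any lengths, separated by FR steps of any lengths, how close can one get to the exact flow?

Diffusion cannot be run backwards, and a splitting whose steps are fixed nonnegative multiples of the step size has order at most two for general vector fields [She89, GK96]. The usual remedies use complex times, negative weights or the flow of a double commutator [BCM24]. None of these is a composition of W and FR steps. However, the W–FR perturbation formula in [CP25b] reflects an unusual property of this pair of flows: taking repeated commutators with the FR field produces nothing new after the first. We show that this property moves the barrier from two to exactly four.

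The contributions of this paper are the following.

- An explicit fourth-order splitting made only of forward W and FR steps, with a pointwise error bound that is uniform in time. On a graded mesh, the bound depends on the initial law $\mu_0$ only through a bound on $|\log(\mu_0/\pi)|$ (Theorem 4.1).
- A lower bound with the same exponent, for each fixed target and all choices of step lengths (Theorem 4.3).
- Exact splittings in the Gaussian case. If the target covariance has $r$ distinct eigenvalues, then $\lfloor r/2\rfloor+1$ W steps are necessary and sufficient (Proposition 3.1).

The coefficients of our scheme are those of Suzuki [Suz95] and Chin [Chi97], whose method needs a double commutator flow. Here two FR steps absorb that term. After a change of variables, the scheme is a variant of the commutator-free integrator of Blanes and Moan [BM06]. Beauchard, Busnot Laurent and Marbach observe, after Theorem 1.15 of [BBM24], that coefficients depending on the step size could permit cancellations of this kind.

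Barriers at order four are known for commutator-free integrators and for splittings with commutators [Chi05, HK19, AHK19, BBM24]. These results concern the order conditions of a fixed method as its step size tends to zero. They do not bound the error of an arbitrary composition for a given PDE at a fixed horizon, where errors made at different times may cancel. Our lower bound rules out such cancellation. It borrows from control theory the idea of a quadratic term that is coercive in a negative Sobolev norm [BM18].

**Notation.** We write $L=\Delta-\nabla V\cdot\nabla$, $P_t=e^{tL}$ and $\langle f,h\rangle=\int fh\,d\pi$. The norm $\|\cdot\|_{C^j}$ is the largest sup norm of a derivative of order at most $j$, and $C_b^\infty$ is the space on which all these norms are finite. For probability densities we set
$$d_\infty(\nu,\mu)=\|\log(\nu/\mu)\|_\infty .$$
Then $\|\nu-\mu\|_{L^1}\le e^{d_\infty}-1$ and $\mathrm{KL}(\nu\|\mu)\le(e^{d_\infty}-1)^2$. Positive constants $c,C$ may change from line to line.

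## 2 Forward splittings of the WFR PDE

The WFR flow of $\mathrm{KL}(\cdot\|\pi)$ is
$$\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi}\Big)-\mu_t\Big(\log\frac{\mu_t}{\pi}-\mathbb E_{\mu_t}\log\frac{\mu_t}{\pi}\Big).\tag{2.1}$$
Its two parts have solution operators
$$S_{\rm W}(s)\mu=\pi P_s(\mu/\pi),\qquad S_{\rm FR}(t)\mu\propto\pi\,(\mu/\pi)^{e^{-t}}.$$
A *forward splitting with $n$ stages* is a composition
$$\Phi=S_{\rm FR}(t_n)S_{\rm W}(s_n)\cdots S_{\rm FR}(t_1)S_{\rm W}(s_1)S_{\rm FR}(t_0),\qquad s_i,t_i\ge0.\tag{2.2}$$
Put $\bar s=\sum s_i$ and $\bar t=\sum t_i$. We say that $\Phi$ has *model time* $T$ if $\bar s=\bar t=T$.

Let $\mathcal A$ be the algebra of smooth functions $f$ such that $X_1\cdots X_jf$ is bounded for all $j\ge0$ and all $X_i\in\{\partial_1,\dots,\partial_d,\nabla V\cdot\nabla\}$.

**Assumption 1.** The potential $V$ is smooth, $e^{-V}$ is integrable, and the entries of $\nabla^2V$ belong to $\mathcal A$.

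No convexity or functional inequality is required. By the product rule, the assumption holds if $|\partial^\alpha V|\le C_\alpha(1+|x|)^{2-|\alpha|}$ for all $|\alpha|\ge1$. This covers Gaussians, Student distributions and one-dimensional Gaussian mixtures. It also holds for $V=\lambda|x|^2/2+\sum_j\ell_j(w_j\cdot x)$ with each $\ell_j''$ a Schwartz function, as in Bayesian logistic regression.

For an integer $m\ge0$ and $M>0$, we consider the initial laws
$$\mathcal C_m(M)=\{\mu_0\propto\pi e^{g}:\ g\in C_b^\infty,\ \|g\|_{C^m}\le M\}.$$
The class $\mathcal C_0(M)$ imposes no quantitative smoothness.

A logarithmic (Hopf–Cole) change of variables puts the exact flow and all its splittings into one family. For a piecewise smooth *profile* $a:[0,\infty)\to[0,1]$, let $v^a_s=v^a_s[g]$ solve
$$\partial_sv=Lv+a(s)|\nabla v|^2,\qquad v_0=g.\tag{2.3}$$
Write $a_*(s)=e^{-s}$ and $v^*=v^{a_*}$.

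**Proposition 2.1. Splittings as step functions.** *Let $\mu_0\propto\pi e^g$. Then*
$$\mu_T\propto\pi\exp(e^{-T}v^*_T),\qquad \Phi\mu_0\propto\pi\exp(e^{-\bar t}v^a_{\bar s}),\tag{2.4}$$
*where $a=e^{-(t_0+\dots+t_{i-1})}$ on $[s_1+\dots+s_{i-1},\,s_1+\dots+s_i)$.*

*Proof.* Put $u=\log(\mu/\pi)$. Up to functions of time alone, the W flow is $\partial u=Lu+|\nabla u|^2$, the FR flow is $\partial u=-u$, and (2.1) is their sum. Write $u=e^{-t}v$, where $t$ is the FR time elapsed. The FR part leaves $v$ unchanged, and the W part becomes $\partial v=Lv+e^{-t}|\nabla v|^2$. ∎

Designing a splitting therefore amounts to approximating $e^{-s}$ by a nonincreasing step function. The next lemma, proved in Appendix A, collects the estimates we need for (2.3).

**Lemma 2.2. Regularity and comparison.** *Let Assumption 1 hold and let $g\in C_b^\infty$ with $\|g\|_\infty\le M$. Then (2.3) has a unique global solution whose spatial derivatives are bounded on bounded time intervals. It has the following properties.*

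*(i) $\|v^a_s\|_\infty\le M$ and $\|v^a_s\|_{C^j}\le C\min(s,1)^{-j/2}$. If $\|g\|_{C^j}\le M$, then $\|v_s^a\|_{C^j}\le C$. Here $C$ depends only on $j,V,M$.*

*(ii) Let $w$ be continuous and piecewise smooth on $[s_0,s_1]\times\mathbb R^d$, with $w$ and $\nabla w$ bounded. If $R=\partial_sw-Lw-a|\nabla w|^2$, then*
$$\|w_{s_1}-v^a_{s_1}\|_\infty\le\|w_{s_0}-v^a_{s_0}\|_\infty+\int_{s_0}^{s_1}\|R_s\|_\infty\,ds.$$

*(iii) If $a\le\tilde a$ then $v^a\le v^{\tilde a}$. In particular, $P_sg\le v^a_s\le\log P_se^g$.*

The scheme we propose is
$$\Psi_\gamma=S_{\rm FR}\Big(\frac\gamma6-\frac{\gamma^2}{72}\Big)\,S_{\rm W}\Big(\frac\gamma2\Big)\,S_{\rm FR}\Big(\frac{2\gamma}3\Big)\,S_{\rm W}\Big(\frac\gamma2\Big)\,S_{\rm FR}\Big(\frac\gamma6+\frac{\gamma^2}{72}\Big).\tag{2.5}$$
It has model time $\gamma$, and all its steps are nonnegative for $0<\gamma\le12$.

When (2.5) is iterated, the terms $\pm\gamma^2/72$ cancel except at the two ends. The W steps all have length $h=\gamma/2$, and the interior FR steps alternate between $4h/3$ and $2h/3$. The whole run thus costs one FR evaluation more than Lie–Trotter splitting with step $h$.

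## 3 Splitting & accuracy: multivariate Gaussian case

We begin with $\pi=\mathcal N(m_\pi,C_\pi)$ and Gaussian initial laws, for which (2.3) can be solved explicitly. Let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues of $C_\pi^{-1}$. The following result is proved in Appendix B. Exact splittings of linear equations with quadratic symbols are studied in [Ber21].

**Proposition 3.1. Exact splitting, multivariate Gaussian.** *Fix $T>0$. A forward splitting satisfies $\Phi\mu_0=\mu_T$ for all nondegenerate Gaussian $\mu_0$ if and only if it has model time $T$ and*
$$\int_0^T(a(s)-e^{-s})\,e^{-2\lambda_is}\,ds=0,\qquad i=1,\dots,r.\tag{3.1}$$
*Such a splitting with $n$ stages exists if and only if $n\ge\lfloor r/2\rfloor+1$.*

For an isotropic target, $C_\pi=\lambda^{-1}I$, one W step suffices for any horizon and any initial mean and covariance:
$$\mu_T=S_{\rm FR}(T-t_0)S_{\rm W}(T)S_{\rm FR}(t_0)\mu_0,\qquad e^{-t_0}=\frac{2\lambda}{2\lambda+1}\cdot\frac{1-e^{-(2\lambda+1)T}}{1-e^{-2\lambda T}}.$$

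**Remark 3.2.** The nonlinear dependence on $\gamma$ in (2.5) is necessary. Suppose that a splitting has model time $\gamma$ and that its steps are fixed multiples of $\gamma$. Then $a(s)=e^{-\gamma U(s/\gamma)}$ for a fixed step function $U$, and the integral in (3.1), with $T=\gamma$, equals
$$-\gamma^2\int_0^1(U-x)\,dx+\gamma^3\Big[\frac12\int_0^1(U-x)^2dx+(1+2\lambda_i)\int_0^1x(U-x)\,dx\Big]+O(\gamma^4).$$
The bracket cannot vanish for two distinct values of $\lambda_i$. By (B.1), such a scheme has order at most two already for an anisotropic Gaussian target in the plane.

## 4 The optimal order for general targets

### 4.1 Fourth-order convergence

**Theorem 4.1. Upper bound.** *Let Assumption 1 hold. There is a constant $C=C(V,M)$ with the following properties.*

*(i) For all $\mu_0\in\mathcal C_8(M)$, $0<\gamma\le12$ and $N\ge1$,*
$$d_\infty(\Psi_\gamma^N\mu_0,\mu_{N\gamma})\le C\gamma^4e^{-N\gamma}.$$

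*(ii) For all $T>0$ and $n\ge4$ there is an explicit forward splitting $\Phi_{n,T}$ with $n$ stages and model time $T$, whose step lengths depend only on $n$ and $T$, such that*
$$\sup_{\mu_0\in\mathcal C_0(M)}d_\infty(\Phi_{n,T}\mu_0,\mu_T)\le Ce^{-T}n^{-4}.$$

The proof rests on a one-step estimate, established in Appendix C.1. Write $\mathcal E(s)=\|v^a_s-v^*_s\|_\infty$. Applying $\Psi_\gamma$ after a splitting of model time $t$ corresponds to the profile
$$a=e^{-t-\gamma/6-\gamma^2/72}\ \text{ on }[t,t+\tfrac\gamma2),\qquad a=e^{-t-5\gamma/6-\gamma^2/72}\ \text{ on }[t+\tfrac\gamma2,t+\gamma).\tag{4.1}$$

**Lemma 4.2. One-step error.** *Let $a$ satisfy (4.1) with $0<\gamma\le12$. Suppose either that $\|g\|_{C^8}\le M$ and $\omega=1$, or that $\|g\|_\infty\le M$ and $\omega=\min(t,1)\ge\gamma/1000$. Then*
$$\mathcal E(t+\gamma)\le\mathcal E(t)+C(V,M)\,e^{-t}\gamma^5\omega^{-4}.$$

*Proof of Theorem 4.1.* By (2.4), a splitting of model time $T$ satisfies $d_\infty(\Phi\mu_0,\mu_T)\le2e^{-T}\mathcal E(T)$. Part (i) follows from Lemma 4.2, since $\sum_{i\ge0}e^{-i\gamma}\gamma^5\le C\gamma^4$.

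For (ii), let $N=\lfloor n/2\rfloor$ and define
$$\tau(\xi)=-5\log(1-\xi^5),\qquad\tau_i=\min\{\tau(i/N),T\},\qquad\gamma_i=\tau_{i+1}-\tau_i,$$
with $\tau_N=T$. The splitting applies $\Psi_{\gamma_0},\dots,\Psi_{\gamma_{N-2}}$ in turn, followed by $S_{\rm W}(\gamma_{N-1})S_{\rm FR}(\gamma_{N-1})$. It has at most $n$ stages. We show that each nonempty cell $[\tau_i,\tau_{i+1}]$ increases $\mathcal E$ by at most $CN^{-5}$.

*First cell.* Here $\gamma_0\le10N^{-5}$. Put $\vartheta=e^{-\gamma_0}$. By Lemma 2.2(iii), both $v^a$ and $v^*$ lie between $\vartheta^{-1}\log P_se^{\vartheta g}$ and $\log P_se^g$. Each of these two functions is within $(1-\vartheta)M$ of $\log P_se^{\vartheta g}$. Hence $\mathcal E(\tau_1)\le2M\gamma_0$.

*Cells $1\le i\le N-2$.* Put $\xi=i/N$ and $\xi'=(i+1)/N$. Then $\xi'\le2\xi$ and $1-\xi'^5\ge(1-\xi^5)/2$. Since $\tau'(\xi)=25\xi^4/(1-\xi^5)$, we obtain
$$\gamma_i\le5\log2,\qquad\gamma_i\le\frac{800\,\xi^4}{N(1-\xi^5)},\qquad e^{-\tau_i}=(1-\xi^5)^5,\qquad\omega=\min(\tau_i,1)\ge\xi^5.$$
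If $\tau_i<1$, then $1-\xi^5>0.8$, and so $\gamma_i\le1000\xi^5\le1000\omega$. If $\tau_i\ge1$, the bound $\gamma_i\le1000\omega$ is immediate. Lemma 4.2 therefore applies, and $e^{-\tau_i}\gamma_i^5\omega^{-4}\le(800/N)^5$.

*Last cell.* If it is nonempty, then $\tau_{N-1}\ge\tau(1/2)$, so $|\nabla v^*|\le C$ on it. Also $0\le a_*-a\le e^{-s}$ there. Lemma 2.2(ii) with $w=v^*$ bounds the increase by $Ce^{-\tau_{N-1}}\le C(5/N)^5$.

Summing over the $N$ cells gives $\mathcal E(T)\le CN^{-4}$. ∎

### 4.2 No schedule does better

In the next theorem the step lengths may depend on $\pi$, $T$, $M$ and $m$ in any way. The total times $\bar s$ and $\bar t$ are also free.

**Theorem 4.3. Lower bound.** *Let Assumption 1 hold, and fix $T,M,\kappa>0$ and $m\ge0$. For all sufficiently large $n$, every forward splitting $\Phi$ with $n$ stages satisfies*
$$\sup_{\mu_0\in\mathcal C_m(M)}\|\Phi\mu_0-\mu_T\|_{L^1}\ge n^{-4-\kappa}.$$

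Combining this with Theorem 4.1(ii) and Pinsker's inequality answers our question.

**Corollary 4.4. Optimal order.** *For every target satisfying Assumption 1, all $T,M>0$ and all $m\ge0$,*
$$\inf_\Phi\sup_{\mu_0\in\mathcal C_m(M)}\|\Phi\mu_0-\mu_T\|_{L^1}=n^{-4+o(1)},\qquad\inf_\Phi\sup_{\mu_0\in\mathcal C_m(M)}\mathrm{KL}(\Phi\mu_0\|\mu_T)=n^{-8+o(1)},$$
*where the infima are over forward splittings with $n$ stages.*

To prove Theorem 4.3 we test the splitting on small oscillating perturbations of $\pi$. Accuracy at second order in the amplitude forces a Laplace transform of $a-a_*$ to be small. At third order, what remains is a definite quadratic form in the primitive of $a-a_*$. This form cannot be too small when $a$ has only $n$ pieces.

We first set up the expansion. Consider the Banach space of complex functions $v$ on $[0,T+1]\times\mathbb R^d$ with $v$ and $\nabla v$ bounded and continuous. By (A.1), the bilinear map
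$$\mathcal B_a(v,w)_s=\int_0^sa(r)P_{s-r}(\nabla v_r\cdot\nabla w_r)\,dr$$
is bounded on this space, uniformly in the profile $a$. For small $\|g\|_{C^1}$, iterating Duhamel's formula gives $v^a[g]=\sum_{j\ge1}v^{a,j}[g]$. The $j$th term is a homogeneous polynomial of degree $j$ in $g$, of norm at most $(C\|g\|_{C^1})^j$. The first three are
$$v_s^{a,1}=P_sg,\qquad v^{a,2}=\mathcal B_a(v^{a,1},v^{a,1}),\qquad v^{a,3}=2\mathcal B_a(v^{a,1},v^{a,2}).\tag{4.2}$$

Fix a nonzero real $\psi\in C_c^\infty$ with $\int\psi\,d\pi=0$ that is not an eigenfunction of $L$. It exists because the Rayleigh quotient is unbounded on centred test functions. By the spectral theorem, $\theta(t)=\langle\psi,P_t\psi\rangle$ is positive and $(\log\theta)''>0$ on $(0,\infty)$.

In particular, $P_T\psi$ is a nonzero continuous centred function. Fix a nonzero $\chi\in C_c^\infty$ with $\chi\ge0$, supported where $P_T\psi>0$, and set
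$$c_j=\langle P_T\psi,\chi^j\rangle>0,\qquad\phi_k(x)=\chi(x)e^{ikx_1}.$$
Square brackets below extract a coefficient of a polynomial in $z_1,z_2$. The following lemma is proved in Appendix C.2.

**Lemma 4.5. High-frequency kernels.** *For each $J$ there are polynomials $R_0(\sigma,k^{-1})$ and $R_1,R_2(\sigma,\rho,k^{-1})$ such that, uniformly in real $k\ge1$ and in the profile $a$,*
$$[z_1z_2]\,\langle\psi,v_T^{a,2}[z_1\phi_k+z_2\phi_{-k}]\rangle=\int_0^\infty a(\sigma/k^2)K_2\,d\sigma+O(k^{-J}),$$
$$[z_1^2z_2]\,\langle\psi,v_T^{a,3}[z_1\phi_k+z_2\phi_{-2k}]\rangle=\iint_{0<\rho<\sigma}a(\sigma/k^2)\,a(\rho/k^2)K_3\,d\rho\,d\sigma+O(k^{-J}),$$
*where*
$$K_2=(2c_2+k^{-1}R_0)e^{-2\sigma},\qquad K_3=(8c_3+k^{-1}R_1)e^{-2\sigma-4\rho}-(8c_3+k^{-1}R_2)e^{-8\sigma+2\rho}.$$

We write $X_n\prec Y_n$ if $|X_n|=O(n^\eta Y_n)$ for every $\eta>0$. On a compact interval, the Landau–Kolmogorov inequality states that $\|f^{(l)}\|_\infty\le C\|f\|_\infty^{1-l/j}\|f\|_{C^j}^{l/j}$ for $l<j$. Taking $j$ large gives the following principle.

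**(I)** *Let $f_n$ be smooth on a fixed compact interval, with each $C^j$ norm bounded uniformly in $n$. If $\|f_n\|_\infty\prec n^{-r}$ for some $r\ge0$, then $\|f_n^{(l)}\|_\infty\prec n^{-r}$ for every $l$.*

*Proof of Theorem 4.3.* The classes decrease with $m$, so assume $m\ge1$. Set
$$p=4+\kappa,\qquad\varepsilon=\frac{\kappa}{3m+6},\qquad p'=p-3m\varepsilon=4+6\varepsilon.$$
Suppose that, along a sequence $n\to\infty$, there are splittings with $n$ stages and worst-case error at most $n^{-p}$. Extend their profiles by $a=a_*$ on $[\bar s,\infty)$.

**Step 1: the total times.** The ratios $\Phi\mu_0/\pi$ and $\mu_T/\pi$ are at least $e^{-2M}$, so their logarithms differ by at most $Cn^{-p}$ in $L^1(\pi)$. Testing against a centred function removes the normalising constants. Thus
$$\big|\langle P_j\psi,\ e^{-\bar t}v^a_{\bar s}[g]-e^{-T}v_T^*[g]\rangle\big|\le Cn^{-p},\qquad j=0,1,\quad\|g\|_{C^m}\le M.\tag{4.3}$$
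By Lemma 2.2(iii), $v^a_s[z\psi]=zP_s\psi+O(z^2)$ for small real $z$, uniformly in $s$ and $a$. Taking $z=n^{-p/2}$ gives
$$e^{-\bar t}\theta(\bar s+j)-e^{-T}\theta(T+j)\to0,\qquad j=0,1.\tag{4.4}$$
The ratio $\theta(s+1)/\theta(s)$ has positive derivative for $s>0$, so $\bar s\to T$.

We may now use the power series at time $\bar s$. Apply (I) to (4.3) with $g=z\psi$, as a function of $z$ near zero. This shows that the two differences in (4.4) are $\prec n^{-p}$. Using the ratio again, we get $|\bar s-T|+|\bar t-T|\prec n^{-p}$.

The derivative $\partial_s\langle\psi,v^a_s\rangle=\langle L\psi,v^a_s\rangle+a\langle\psi,|\nabla v^a_s|^2\rangle$ is bounded. Hence (4.3) gives $\langle\psi,v_T^a[g]-v_T^*[g]\rangle\prec n^{-p}$, uniformly in $\|g\|_{C^m}\le M$. Applying (I) along each ray yields
$$\langle\psi,v_T^{a,j}[g]-v_T^{a_*,j}[g]\rangle\prec n^{-p}\|g\|_{C^m}^j,\qquad j=2,3,\tag{4.5}$$
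uniformly in real $g\in C_b^\infty$. By polarisation, (4.5) also holds for complex $g$.

**Step 2: the choice of frequency.** Define
$$\delta(s)=\int_0^s(a-a_*),\qquad\Theta(\tau)=\int_0^\tau\delta^2\le\tau^3.$$
For $\tau\le\min(1,\bar s)$, the interval $[0,\tau]$ splits into at most $n$ intervals on which $\delta''=e^{-s}\ge e^{-1}$. On such an interval $[\alpha,\alpha+l]$, test against $\varphi=(s-\alpha)^2(\alpha+l-s)^2$:
$$\frac{l^5}{30e}\le\int\delta''\varphi=\int\delta\varphi''\le Cl^{5/2}\Big(\int_\alpha^{\alpha+l}\delta^2\Big)^{1/2}.$$
Summing, and using the convexity of $l\mapsto l^5$, gives
$$\Theta(\tau)\ge c\,\tau^5n^{-4},\qquad\tau\le\min(1,\bar s).\tag{4.6}$$

Let $q=8+4/\varepsilon$, and let $\tau$ maximise $\Theta(\tau)\tau^{-q}$ over $[n^{-2\varepsilon},\infty)$. Comparison with the left endpoint gives
$$\tau^{3-q}\ge cn^{-4+2\varepsilon(q-5)}=cn^{\varepsilon(q-3)+\varepsilon}.$$
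So $\tau\le n^{-\varepsilon}$ for large $n$. Set
$$k=\tau^{-1/2}\in[n^{\varepsilon/2},n^\varepsilon],\qquad y(\sigma)=k^2\delta(\sigma/k^2),\qquad Y=\int_0^1y^2=k^6\Theta(\tau).$$
Then $y(0)=0$ and $|y'|\le1$. Maximality gives $\int_0^ry^2\le r^qY$ for all $r\ge1$. Together with (4.6), this yields
$$\int_0^\infty e^{-\sigma}y^2\,d\sigma\le CY,\qquad Y\ge cn^{-4-4\varepsilon}.\tag{4.7}$$
We will reach a contradiction by proving $Y\prec n^{-p'}$. From now on, use Lemma 4.5 with a fixed $J\ge2p/\varepsilon$.

**Step 3: the second-order term.** For $\zeta\in[2,8]$ let
$$F(\zeta)=\int_0^\infty y'(\sigma)e^{-\zeta\sigma}d\sigma.$$
Every $C^j$ norm of $F$ is bounded uniformly in $n$. Apply (4.5) with $j=2$ and Lemma 4.5 at the frequency $k\sqrt{\zeta/2}\in[k,2k]$. The data have $C^m$ norm $O(n^{m\varepsilon})$, so a change of variables gives
$$\|F\|_\infty\prec n^{-p'}+k^{-1}\max_{l\le\deg R_0}\|F^{(l)}\|_\infty.$$
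If $\|F\|_\infty\prec n^{-r}$, this inequality and (I) improve $r$ to $\min(p',r+\varepsilon/2)$. Starting from $r=0$, finitely many iterations give
$$\|F^{(l)}\|_\infty\prec n^{-p'}\qquad\text{for every }l\ge0.\tag{4.8}$$

**Step 4: the third-order term.** For a kernel $K$ write
$$Q[K]=\iint_{0<\rho<\sigma}K(\sigma,\rho)\,y'(\sigma)y'(\rho)\,d\rho\,d\sigma.$$
Since $a(\sigma/k^2)=e^{-\sigma/k^2}+y'(\sigma)$, Lemma 4.5 and (4.5) with $j=3$ give
$$Q[K_3]+\iint_{0<\rho<\sigma}K_3\,\big(y'(\sigma)e^{-\rho/k^2}+e^{-\sigma/k^2}y'(\rho)\big)\,d\rho\,d\sigma\prec n^{-p'}.$$
In the second term, replace $e^{-\rho/k^2}$ and $e^{-\sigma/k^2}$ by their Taylor polynomials of degree $J$, at a cost $O(k^{-J})$. Then integrate out the variable that does not appear in $y'$. The result is a finite combination, with bounded coefficients, of $F$ and its derivatives at $\zeta=2,6,8$. By (4.8),
$$Q[K_3]\prec n^{-p'}.\tag{4.9}$$

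**Step 5: coercivity.** Write $K_3=8c_3K_0+k^{-1}K$, where $K_0=e^{-2\sigma-4\rho}-e^{-8\sigma+2\rho}$. On $0\le\rho\le\sigma$, the kernel $K$ and its derivatives of order at most two are bounded by $Ce^{-\sigma-\rho}$. Integrating by parts in both variables gives
$$Q[K]=\int_0^\infty\Big((\partial_\rho K)(\sigma,\sigma)-\frac12\frac{d}{d\sigma}K(\sigma,\sigma)\Big)y^2\,d\sigma+\iint_{0<\rho<\sigma}\partial_\sigma\partial_\rho K\;y(\sigma)y(\rho)\,d\rho\,d\sigma.$$
By Cauchy–Schwarz and (4.7), $|Q[K]|\le CY$.

For the main term, splitting the quadrant along its diagonal shows that
$$Q[K_0]=F(2)F(4)-Q[e^{-4\sigma-2\rho}]-Q[e^{-8\sigma+2\rho}].$$
Let $h=e^{-3\sigma}y$, extended by zero to $\sigma<0$. Then $h\in H^1(\mathbb R)$ and $e^{-3\sigma}y'=h'+3h$. With the unitary Fourier transform, for $\lambda>0$,
$$Q\big[e^{-3(\sigma+\rho)-\lambda(\sigma-\rho)}\big]=\int_{\mathbb R}\frac{\lambda(9+\xi^2)}{\lambda^2+\xi^2}\,|\hat h(\xi)|^2\,d\xi.$$
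The two subtracted terms are the cases $\lambda=1$ and $\lambda=5$. The first is at least $\|h\|_{L^2}^2\ge e^{-6}Y$, and the second is nonnegative. Therefore
$$(8c_3e^{-6}-C/k)\,Y\le|Q[K_3]|+8c_3|F(2)F(4)|\prec n^{-4-6\varepsilon},$$
by (4.8) and (4.9). Since $k\to\infty$, this contradicts (4.7). ∎

## 5 Conclusion & Future Work

Reproducing the WFR flow to accuracy $\epsilon$ in total variation, uniformly over $\mathcal C_m(M)$, takes $\epsilon^{-1/4+o(1)}$ alternations of its two components. The exponent is the same for every target satisfying Assumption 1 and for every degree of initial smoothness $m$. One explicit schedule attains it in all these cases. Tests in which both the target and the initial law are Gaussian cannot reveal this limit, since a finite splitting is then exact.

As in [CP25b], we have assumed that both subflows are solved exactly. Keeping fourth-order accuracy in a particle algorithm would require a correspondingly accurate Langevin solver. Outside the Gaussian case we have assumed a bounded initial log-ratio, and we have not tracked the dependence of the constants on the dimension. We do not know whether the factor $n^{-\kappa}$ in Theorem 4.3 can be replaced by a constant. That theorem also leaves open what can be achieved by tuning the steps to a single non-Gaussian initial law.

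## References

[AHK19] W. Auzinger, H. Hofstätter, O. Koch. Non-existence of generalized splitting methods with positive coefficients of order higher than four. arXiv:1905.05492.

[BBM24] K. Beauchard, A. Busnot Laurent, F. Marbach. Control theory and splitting methods. arXiv:2407.02127.

[BCM24] S. Blanes, F. Casas, A. Murua. Splitting methods for differential equations. *Acta Numerica* 33, 2024.

[Ber21] J. Bernier. Exact splitting methods for semigroups generated by inhomogeneous quadratic differential operators. *Found. Comput. Math.* 21, 2021.

[BM06] S. Blanes, P. C. Moan. Fourth- and sixth-order commutator-free Magnus integrators for linear and non-linear dynamical systems. *Appl. Numer. Math.* 56, 2006.

[BM18] K. Beauchard, F. Marbach. Quadratic obstructions to small-time local controllability for scalar-input systems. *J. Differential Equations* 264, 2018.

[Cer01] S. Cerrai. *Second Order PDE's in Finite and Infinite Dimension.* Lecture Notes in Math. 1762, Springer, 2001.

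[Chi97] S. A. Chin. Symplectic integrators from composite operator factorizations. *Phys. Lett. A* 226, 1997.

[Chi05] S. A. Chin. Structure of positive decompositions of exponential operators. *Phys. Rev. E* 71, 2005.

[CP25a] F. R. Crucinio, S. Pathiraja. Sequential Monte Carlo approximations of Wasserstein–Fisher–Rao gradient flows. arXiv:2506.05905.

[CP25b] F. R. Crucinio, S. Pathiraja. An operator splitting analysis of Wasserstein–Fisher–Rao gradient flows. arXiv:2511.18060.

[GK96] D. Goldman, T. Kaper. Nth-order operator splitting schemes and nonreversible systems. *SIAM J. Numer. Anal.* 33, 1996.

[GM17] T. Gallouët, L. Monsaingeon. A JKO splitting scheme for Kantorovich–Fisher–Rao gradient flows. *SIAM J. Math. Anal.* 49, 2017.

[Hen81] D. Henry. *Geometric Theory of Semilinear Parabolic Equations.* Lecture Notes in Math. 840, Springer, 1981.

[HK19] H. Hofstätter, O. Koch. Non-satisfiability of a positivity condition for commutator-free exponential integrators of order higher than four. *Numer. Math.* 141, 2019.

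[KS66] S. Karlin, W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, 1966.

[LLN19] Y. Lu, J. Lu, J. Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863.

[She89] Q. Sheng. Solving linear partial differential equations by exponential splitting. *IMA J. Numer. Anal.* 9, 1989.

[Suz95] M. Suzuki. New scheme of hybrid exponential product formulas with applications to quantum Monte-Carlo simulations. In *Computer Simulation Studies in Condensed-Matter Physics VIII*, Springer, 1995.

## Appendix A Proof of Lemma 2.2

All derivatives of $\nabla V$ of positive order are bounded. Differentiating the stochastic flow and using the Bismut–Elworthy–Li formula gives the standard estimates [Cer01, Chapter 1]
$$\|P_tf\|_{C^j}\le C\|f\|_{C^j},\qquad\|P_tf\|_{C^{j+1}}\le Ct^{-1/2}\|f\|_{C^j},\tag{A.1}$$
for every $j\ge0$, on bounded time intervals.

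We also use the maximum principle, which here follows from Itô's formula. If $f$ and the vector field $b$ are bounded and $\partial_sf-Lf-b\cdot\nabla f\le h(s)$, then
$$\sup f_{s_1}\le\sup f_{s_0}+\int_{s_0}^{s_1}h.$$

By (A.1), Duhamel's formula gives a local solution in $C^j$ for each $j\ge1$. The bounds below make it global. The difference $w-v^a$ solves a linear equation with additional drift $a\nabla(w+v^a)$ and source $R$. The maximum principle then gives (ii), (iii), uniqueness and $|v|\le M$.

*Gradient.* We use Bernstein's method. Let $\beta=\sup\|\nabla^2V\|$ and $\mathcal D=\partial_s-L-2a\nabla v\cdot\nabla$. Then
$$\mathcal D|\nabla v|^2=-2|\nabla^2v|^2-2\nabla v^\top\nabla^2V\,\nabla v\le2\beta|\nabla v|^2,$$
$$\mathcal D(v+M)^2=-2a(v+M)|\nabla v|^2-2|\nabla v|^2\le-2|\nabla v|^2.$$
Thus $s|\nabla v|^2+(\beta+1)(v+M)^2$ is a subsolution for $s\le1$. Restarting at time $s-1$ when $s>1$, we get
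$$\min(s,1)|\nabla v_s|^2\le4(\beta+1)M^2.$$
The function $|\nabla v|^2+\beta(v+M)^2$ is also a subsolution, which gives the uniform bound in terms of $\|g\|_{C^1}$.

*Higher derivatives.* Suppose (i) holds up to order $j\ge1$. Fix $s>0$, and put $\omega=\min(s,1)$ and $s_0=s-\omega/2$. On $[s_0,s]$, Leibniz's rule gives
$$\big\||\nabla v|^2\big\|_{C^j}\le C\omega^{-1/2}\|v\|_{C^{j+1}}+C\omega^{-(j+2)/2}.$$
By Duhamel's formula and (A.1), the function $Z(r)=\omega^{(j+1)/2}\|v_{s_0+\omega r}\|_{C^{j+1}}$ satisfies
$$Z(r)\le Cr^{-1/2}+C\int_0^r(r-r')^{-1/2}(Z(r')+1)\,dr',\qquad0<r\le\tfrac12.$$
The singular Grönwall lemma [Hen81, Lemma 7.1.1] gives $Z(1/2)\le C$, as required. The bound in terms of $\|g\|_{C^{j+1}}$ follows from the same argument on $[0,1]$, with $s_0=0$, $\omega=1$ and $C\|g\|_{C^{j+1}}$ in place of $Cr^{-1/2}$. ∎

## Appendix B Proof of Proposition 3.1

Translate so that $m_\pi=0$, and put $\Lambda=C_\pi^{-1}$. Gaussian initial laws correspond to $g=\frac12x^\top A_0x+w_0\cdot x$ with $\Lambda-A_0$ positive definite. Substituting $v_s=\frac12x^\top A_sx+w_s\cdot x+\mathrm{const}(s)$ in (2.3) gives
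$$\dot A=-\Lambda A-A\Lambda+2aA^2,\qquad\dot w=-\Lambda w+2aAw.$$
With $B_s=2\int_0^sa(t)e^{-2\Lambda t}dt$, differentiation verifies that
$$A_s=e^{-\Lambda s}(I-A_0B_s)^{-1}A_0e^{-\Lambda s},\qquad w_s=e^{-\Lambda s}(I-A_0B_s)^{-1}w_0.\tag{B.1}$$
The inverse exists. Indeed, $0\preceq B_s\preceq\Lambda^{-1}$. If $x=A_0B_sx\ne0$, then $z=B_sx\neq0$ would satisfy $z^\top A_0z=x^\top B_sx\ge z^\top\Lambda z$, which is impossible.

By (2.4) and (B.1), model time $T$ and (3.1) imply exactness. Conversely, suppose that $\Phi$ is exact. Taking $A_0=0$, and then the first-order term in $z$ for $A_0=zI$, gives
$$e^{-\bar t}e^{-j\Lambda\bar s}=e^{-T}e^{-j\Lambda T},\qquad j=1,2.$$
Hence $\bar s=\bar t=T$. The second-order term in $z$ shows that $B_T$ is the same for $a$ and $a_*$, which is (3.1).

*Necessity of the stage count.* The function $a-a_*$ is strictly increasing on each of at most $n$ intervals, so it has $j\le2n-1$ sign changes. A nontrivial combination of $j+1$ distinct real exponentials has at most $j$ real zeros, counted with multiplicity. If $j<r$, some combination of $e^{-2\lambda_1s},\dots,e^{-2\lambda_{j+1}s}$ therefore changes sign exactly where $a-a_*$ does, contradicting (3.1). So $2n-1\ge r$, that is, $n\ge\lfloor r/2\rfloor+1$.

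*Sufficiency.* Let $2n-1\ge r$, and add further distinct positive numbers $\lambda_i$ until there are $2n-1$ of them. The constant function and the functions $e^{-2\lambda_is}$ form a Chebyshev system of $2n$ functions on $[0,T]$.

We use generalised Gauss–Lobatto quadrature (the upper principal representation in [KS66, Chapter II]). For such a system and any finite measure with positive density, there is a positive measure, supported on the two endpoints and $n-1$ interior points, with the same $2n$ integrals.

Let $\varrho$ be this measure for $e^{-s}ds$, and put $a(s)=e^{-T}+\varrho((s,T])$ for $0\le s<T$. This is a nonincreasing step function with $n$ pieces and values in $[e^{-T},1]$. It is therefore the profile of a forward splitting of model time $T$. Since $a_*(s)=e^{-T}+\int_s^Te^{-t}dt$, Fubini's theorem gives (3.1). ∎

## Appendix C Auxiliary lemmas

### C.1 Proof of Lemma 4.2

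*Moments of the profile.* On $[t,t+\gamma]$ let $\delta_0=a-a_*$ and $\delta_{j+1}(s)=\int_t^s\delta_j$. Both profiles take values in $[e^{-t-\gamma},e^{-t}]$, so $|\delta_j|\le e^{-t}\gamma^{j+1}$. In the centred variable $r=s-t-\gamma/2$,
$$e^{t+\gamma/2}\delta_0=e^{-\gamma^2/72-\operatorname{sgn}(r)\gamma/3}-e^{-r}.$$
The integrals of this function against $1$, $r$ and $r^2$ over $[-\gamma/2,\gamma/2]$ are, respectively,
$$\gamma^3\Big(-\frac1{72}+\frac1{18}-\frac1{24}\Big)+O(\gamma^5),\qquad-\frac{\gamma^3}{12}+\frac{\gamma^3}{12}+O(\gamma^5),\qquad\frac{\gamma^3}{12}-\frac{\gamma^3}{12}+O(\gamma^5).$$
All three are $O(\gamma^5)$. Cauchy's formula for repeated integrals then gives
$$|\delta_j(t+\gamma)|\le Ce^{-t}\gamma^5,\qquad j=1,2,3.\tag{C.1}$$

*Derivatives along the exact flow.* Write $v=v^*$ and $\mathcal D=\partial_s-L-2a_*\nabla v\cdot\nabla$. Define
$$G_1=|\nabla v|^2,\qquad G_{j+1}=-\mathcal DG_j,\qquad H=\nabla v\cdot\nabla G_1.$$
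Say that a function has *weight at most $j$* if it is a finite sum of terms $e^{-ls}f(x)\prod_i\partial^{\alpha_i}v$ with $l\ge0$, $f\in\mathcal A$, $|\alpha_i|\ge1$ and $\sum|\alpha_i|\le j$.

A spatial derivative raises the weight by at most one. The operator $\mathcal D$ raises it by at most two, because of the identities
$$\mathcal D(UW)=U\mathcal DW+W\mathcal DU-2\nabla U\cdot\nabla W,\qquad\mathcal Df=-\Delta f+\nabla V\cdot\nabla f-2a_*\nabla v\cdot\nabla f,$$
$$\mathcal D\partial^\alpha v=-\sum_{0<\beta\le\alpha}\binom\alpha\beta\partial^\beta\nabla V\cdot\partial^{\alpha-\beta}\nabla v+a_*\sum_{0<\beta<\alpha}\binom\alpha\beta\partial^\beta\nabla v\cdot\partial^{\alpha-\beta}\nabla v.$$
Hence $G_j$ has weight at most $2j$ and $H$ has weight at most $4$. By Lemma 2.2(i), a function of weight at most $j\le8$ is bounded by $C\omega^{-j/2}$ on $[t,t+\gamma]$.

*A corrected solution.* Set
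$$z=\delta_1G_1+\delta_2G_2+\delta_3G_3+\delta_1^2H.$$
The residual of $v+z$ in (2.3) with profile $a$ is
$$R=\mathcal Dz-\delta_0G_1-2\delta_0\nabla v\cdot\nabla z-a|\nabla z|^2.$$
The terms of $\mathcal Dz$ telescope to $\delta_0G_1-\delta_3G_4+2\delta_0\delta_1H+\delta_1^2\mathcal DH$. Therefore
$$R=-\delta_3G_4+\delta_1^2\mathcal DH-2\delta_0\nabla v\cdot\nabla(z-\delta_1G_1)-a|\nabla z|^2.$$
Since $\gamma\le1000\omega$, we have
$$|\nabla z|\le Ce^{-t}\gamma^2\omega^{-3/2},\qquad|\nabla(z-\delta_1G_1)|\le Ce^{-t}\gamma^3\omega^{-5/2}.$$
It follows that $|R|\le Ce^{-t}\gamma^4\omega^{-4}$. Finally, $z_t=0$, and (C.1) gives $|z_{t+\gamma}|\le Ce^{-t}\gamma^5\omega^{-3}$. Lemma 2.2(ii) with $w=v+z$ completes the proof. ∎

### C.2 Proof of Lemma 4.5

Let $X=i(2\partial_1-\partial_1V)$. For $h\in C_c^\infty$ and a nonzero integer $\ell$,
$$k^{-2}L(e^{i\ell kx_1}h)=e^{i\ell kx_1}(-\ell^2+\ell k^{-1}X+k^{-2}L)h.$$
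Consequently, for any $N\ge1$ and uniformly in $0\le\sigma\le k^2T$,
$$P_{\sigma/k^2}(e^{i\ell kx_1}h)=e^{i\ell kx_1-\ell^2\sigma}\sum_{j<N}\frac{\sigma^j}{j!}(\ell k^{-1}X+k^{-2}L)^jh+O_{C^2}(k^{2-N}).\tag{C.2}$$
Indeed, the explicit term solves $\partial_\sigma w=k^{-2}Lw$ up to a defect of $C^2$ norm at most $Ck^{2-N}\sigma^{N-1}e^{-\sigma}$. Duhamel's formula and (A.1) then give (C.2). We also have
$$k^{-2}\nabla(e^{i\ell kx_1}h)\cdot\nabla(e^{i\ell'kx_1}\tilde h)=e^{i(\ell+\ell')kx_1}\Big(-\ell\ell'h\tilde h+\frac ik(\ell h\,\partial_1\tilde h+\ell'\tilde h\,\partial_1h)+\frac{\nabla h\cdot\nabla\tilde h}{k^2}\Big).\tag{C.3}$$

In (4.2), write the outer time variable as $\sigma/k^2$ and the inner one as $\rho/k^2$. Each time integral supplies the factor $k^{-2}$ in (C.3). Apply (C.3) to each product, and (C.2) to each semigroup except the outermost one.

At each stage, the explicit term is a plane wave times a decaying exponential times an amplitude. The amplitude is a polynomial in $\sigma,\rho,k^{-1}$ with fixed coefficients in $C_c^\infty$, so (C.2) applies to it coefficient by coefficient. Later operations multiply a remainder by a power of $k$ that does not depend on $N$. For $N$ large, all remainders are therefore $O(k^{-J})$.

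For the coefficients in the statement, the last product has frequency zero. The outermost semigroup thus contributes terms $\langle\psi,P_{T-\sigma/k^2}h\rangle$ with fixed $h\in C_c^\infty$. These are smooth functions of $\sigma/k^2\in[0,T]$. Replace them by Taylor polynomials at zero, and extend the integration from $\sigma\le k^2T$ to all $\sigma>0$. Because of the exponential factors, both operations cost $O(k^{-J})$.

It remains to identify the exponentials and the terms of order $k^0$.

- At second order, the frequencies $k$ and $-k$ give $2c_2e^{-2\sigma}$.
- At third order, first combining $k$ with $k$ gives frequency $2k$ and the factor $-e^{-2\rho}e^{-4(\sigma-\rho)}$. Combining this with $-2k$ multiplies by $2\cdot4e^{-4\sigma}$. The contribution is $-8c_3e^{-8\sigma+2\rho}$.
- First combining $k$ with $-2k$ gives frequency $-k$ and the factor $4e^{-5\rho}e^{-(\sigma-\rho)}$. Combining this with $k$ multiplies by $2e^{-\sigma}$. The contribution is $8c_3e^{-2\sigma-4\rho}$.

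Every other term has one of the same exponentials and carries a positive power of $k^{-1}$. These terms form $R_0$, $R_1$ and $R_2$. ∎
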